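\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Multi-Player Bandits Without Communication or Collisions:\\
Regret $\tilde O(K^{5/4+\eta}\sqrt T)$ for Any Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $m$ players who share a stochastic $K$-armed bandit and a source of randomness, cannot communicate, and must avoid all collisions with high probability. Bubeck, Budzinski and Sellke achieved regret $O(mK^{11/2}\sqrt{T\log T})$ in this model. Writing $h=\min(m,K-m)$, we achieve $\tilde O(h^{1/4+\eta}\sqrt{m(K-m)T})$ for every fixed $\eta>0$. This is always $\tilde O(K^{5/4+\eta}\sqrt T)$, and a lower bound shows that it is optimal up to $h^{1/4+\eta}$ and logarithms. In place of one partition of the cube common to all players, the strategy uses small random groups, which merge only when their own arms no longer suffice.
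\end{abstract}

\section{Introduction}

We study a stochastic bandit with $K$ arms, played by $m<K$ cooperating players for $T\ge2$ rounds. The rewards $Y_t(a)$ are independent Bernoulli variables, and their means $\p=(p(a))_{a\in[K]}\in[0,1]^K$ are unknown. In round $t$, player $X\in[m]$ picks an arm $i_t^X$ and sees only $Y_t(i_t^X)$. The players have shared randomness but exchange no messages. A \emph{collision} occurs when two of them pick the same arm in the same round. The regret is
\[
R_T=T\max_{|S|=m}\sum_{a\in S}p(a)-\sum_{t=1}^T\sum_{X=1}^m p(i_t^X).
\]
Bubeck, Budzinski and Sellke \cite{BBS21} gave a strategy with expected regret $O(mK^{11/2}\sqrt{T\log T})$ which avoids all collisions with probability $1-1/T$. Set $d=K-m$ and $h=\min(m,d)$. We prove the following.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for every $\eta\in(0,1]$, some strategy with shared randomness satisfies, for all $\p\in[0,1]^K$,
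\[
\mathbb E[R_T]\le h^{1/4+\eta}\sqrt{m(K-m)T}\,\big(C\log(KT)\big)^{C/\eta},
\]
and has no collision with probability at least $1-1/T$ (over the rewards and the shared randomness).
\end{thm}

For example, when $K=2m$ the coefficient of $\sqrt T$ drops from $m^{13/2}$ to $m^{5/4+\eta}$, up to logarithms. As a complement, we show that the factor $\sqrt{m(K-m)T}$ is necessary.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for $2\le m<K$ and $T\ge CK\log K$. A strategy whose collision probability is at most $1/T$ for every $\p$ has $\mathbb E[R_T]\ge c\sqrt{m(K-m)T\log T}$ for some $\p$.
\end{thm}

We do not know whether the factor $h^{1/4+\eta}$ can be removed. Our power of $\log T$ is larger than that of \cite{BBS21}, so their bound remains better when $\log T$ exceeds a fixed power of $K$. We make no claim of computational efficiency.

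\paragraph{Related works.} Multi-player bandits are surveyed in \cite{BP24}. Collision-free $\tilde O(\sqrt T)$ regret was first obtained in \cite{BB20}, for $(m,K)=(2,3)$, together with an $\Omega(\sqrt{T\log T})$ lower bound in a full information variant. The general case is due to \cite{BBS21}. Liu and Sellke \cite{LS22} then found the optimal gap-dependent trade-offs, with a prefactor $mK^6$. Other strategies send messages through deliberate collisions \cite{HCT22,Gan26}; in this way Gan obtains $\tilde O(m^{3/2}\sqrt{KT})$, even for adversarial rewards. A central controller achieves $O(\sqrt{mKT})$ \cite{ABL14}, and $O(\sqrt{T\log K})$ when $K=m+1$ \cite[Theorem 3]{ACDK15}.

We borrow several ideas. Random decision boundaries, and safety margins that widen from each decision to the next, come from \cite{BB20,BBS21}. Randomly shifted nested grids are standard, see \cite{Aro98}. Logarithmic sensitivity of a random greedy assignment appears in \cite[Section 2.1]{BKPTW20}; we prove the variant we need. Our exploration bonus is a form of optimism \cite{ACF02}.

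\paragraph{Paper organization.} Section~\ref{sec:plan} attaches a plan of moves to each point of the cube and proves that most of the plan is stable. Section~\ref{sec:accurate} turns plans into a strategy, assuming that the players have accurate estimates. Section~\ref{sec:bandit} shows that the strategy collects such estimates from bandit feedback, which proves Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\paragraph{High level overview of our strategy.} In each round the players imagine a sequence of moves, leading from a random assignment to a nearly optimal one as the means are rounded to finer and finer grids. A player follows her own moves for as long as she can certify them, and pulls the arm where she stops. Whoever certifies a move knows that the moves on which it depends were certified too, so nobody collides (Lemma~\ref{lem:safe}). A doubt about one arm stops only a few players (Proposition~\ref{prop:stable}).

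The exponent $5/4$ arises as follows. Let $K=2m$, and suppose that at some scale the $r$ arms on either side of rank $m$ look tied. Random groups of $\min(m,(m/r)^2)$ players can then work separately, since their sampling fluctuations are absorbed by the tie. About $r$ players move at this scale, and we let about $r$ \emph{visitors} explore their whole group. At time $t$ this gives accuracy $\min(m/\sqrt r,(m/r)^{3/2})/\sqrt t$. The regret per round is $r$ times the accuracy, which peaks at $m^{5/4}/\sqrt t$ for $r=\sqrt m$. As the grid gets finer, $r$ decreases and the groups merge.

\section{A plan for each point of the hypercube}\label{sec:plan}

Let $\Lambda=\lceil C_0\log(KT)\rceil$, with $C_0$ a large absolute constant. We write $A\lesssim A'$ if $A\le\Lambda^CA'$ for an absolute $C$. An event is \emph{negligible} if its probability is at most $(KT\Lambda)^{C}e^{-c\Lambda}$ for absolute $c,C>0$ not depending on $C_0$. A union of polynomially many such events is negligible, and has probability at most $(KT)^{-2}$ when $C_0$ is large. For a set $v$ of arms, $x_v(i)$ is the $i$-th largest coordinate of $\x$ in $v$. Ties in rank are broken by index.

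\subsection{The tree of groups}

Let $\beta=2\lceil h^{\eta/4}\rceil$. Let $L$ be the largest integer with $\beta^L\le h/100$, or $L=0$ if $h<100$. Thus $L\le4/\eta$. Let $\ell_0$ be the least integer with $\beta^{\ell_0}\ge\sqrt{h\Lambda}$, and put
\[
N_\ell=\beta^{2\max(\ell-\ell_0,0)}\quad(\ell\ge-1),\qquad s_\ell=\beta^\ell/N_\ell\quad(0\le\ell\le L).
\]
The $s_\ell$ are integers. For $\ell>\ell_0$ we have $s_\ell\ge\Lambda$ and $s_\ell^2\ge\Lambda h/N_\ell$.

We use a rooted tree with $N_\ell$ nodes at depth $\ell\in\{0,\dots,L\}$. A node $v$ has a set of $g_v$ players and a set of $n_v=g_v+d_v$ arms; the latter is also written $v$. The root has all players and arms. A node $v$ of depth $\ell-1$ has $B=N_\ell/N_{\ell-1}\in\{1,\beta^2\}$ children, and $Bs_\ell=\beta s_{\ell-1}$. If $B=1$ the child is a copy of $v$. Otherwise the players of $v$ are divided among the children $c$ in a fixed way, and the arms uniformly at random, with sizes satisfying
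\begin{equation}\label{eq:imbalance}
|n_c-n_v/B|\le1,\qquad 2s_\ell\le|g_c-g_vn_c/n_v|\le3s_\ell .
\end{equation}
To get such $g_c$, add $2.5s_\ell$ to half of the proportional shares, subtract it from the others, and round. This deliberate imbalance is used in Lemma~\ref{lem:weights}. Passing to depth $\ell$ changes $N_\ell g_v$ and $N_\ell d_v$ by at most $4\beta^\ell$. Hence at depth $\ell$
\[
|N_\ell g_v-m|\le h/10,\qquad |N_\ell d_v-d|\le h/10 .
\]
The division is drawn once for the whole game. Let $v^+$ be the parent of $v$, with $v^+=v$ for the root. For an inner node of depth $\ell$, put $r_v=10\beta s_\ell<\min(g_v,d_v)$ and
\[
H_v(\x)=[\,x_v(g_v+r_v),\;x_v(g_v-r_v)\,].
\]

\begin{lem}\label{lem:balance}
Outside a negligible event, every node $c$ of depth $\ell\ge1$, with parent $v$, satisfies
\[
[p_c(g_c),p_c(g_c-s_\ell)]\subseteq H_v(\p)\subseteq[p_c(g_c+16s_\ell),p_c(g_c-16s_\ell)].
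\]
In particular $H_v(\p)\subseteq H_c(\p)$ if $c$ is an inner node.
\end{lem}

\begin{proof}
If $B=1$ this holds because $r_v=10s_\ell$. Let $B>1$, and let $Q\subseteq v$ be independent of the division of $v$, with $||Q|-g_v|\le r_v$. The smaller of $Q$ and $v\setminus Q$ meets $c$ in at most $3h/N_\ell$ arms on average. By Bernstein's inequality for sampling without replacement, outside a negligible event
\begin{equation}\label{eq:sampling}
\big||Q\cap c|-|Q|n_c/n_v\big|\le s_\ell .
\end{equation}
Take for $Q$ the best $g_v\pm r_v$ arms of $v$. Since $n_c\ge180$, we have $r_vn_c/n_v\in[9.9s_\ell,10.1s_\ell]$. So $\pm(|Q\cap c|-g_c)\in[5s_\ell,15s_\ell]$ by \eqref{eq:imbalance}, which gives both inclusions.
\end{proof}

We assume the conclusion of Lemma~\ref{lem:balance} until the end of Section~\ref{sec:bandit}.

\subsection{Grids to define sets of arms}

Let $R=\Lambda^{C_1}\ge4$, where the absolute integer $C_1$ is chosen in Proposition~\ref{prop:stable}. No constant implicit in $\lesssim$ depends on $C_1$. Put $\Delta_j=R^{1-j}$ and $J=\lceil\log_2T\rceil+2$. Then $\Delta_{J-1}\le1/T$ and $J+L+2\le\Lambda$. Draw $U$ uniformly in $[0,1)$, once for the whole game. For $j\ge0$, the points of $-U+\Delta_j\mathbb Z$ are the \emph{lines of level $j$}. They cut $\mathbb R$ into \emph{cells} $[\theta,\theta+\Delta_j)$. The two sides of a line $\theta$ are $(-\infty,\theta)$ and $[\theta,\infty)$. The grids are nested, and one cell of level $0$ contains $[0,1]$.

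Let $\sigma_v(\x)\in\mathbb N\cup\{\infty\}$ be the first level at which $H_w(\x)$ meets at least two cells for every inner node $w$ of the subtree rooted at $v$. For a leaf, $\sigma_v=0$. Clearly $\sigma_v\le\sigma_{v^+}$. Put $\tau_v=\min(J,\sigma_{v^+})$, except that $\tau_v=J$ for the root.

Let $p^*$ be the $m$-th largest mean, and $I_j$ its cell of level $j$. By Lemma~\ref{lem:balance}, every $H_v(\p)$ contains $p^*$, and $\sigma_v(\p)$ is the first $j$ with $H_v(\p)\not\subseteq I_j$. The same lemma shows, for $w$ of depth $\ell$, that
\begin{equation}\label{eq:slack}
p_w(g_w),\ p_w(g_w-s_\ell+1)\in I_{j-1}\qquad\text{whenever }1\le j\le\tau_w(\p).
\end{equation}
For the root this is trivial, as $s_0=1$.

All the remaining shared randomness is drawn afresh in every round. Round $t$ has \emph{type} $\kappa=t\bmod(L+1)$. Each arm is \emph{boosted} independently with probability $\varphi=\beta^\kappa/(6\Lambda d)$. Each pair $(v,j)$ with $0\le j\le J$ receives an independent uniform \emph{tie-breaking order} of the arms.

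\begin{defn}
The \emph{score} of $a\in v$ at $(v,j)$ is $x(a)+2\Delta_{j-1}$ if $a$ is boosted and $v$ has depth at least $\kappa$, and $x(a)$ otherwise. Sort the arms of $v$ by decreasing level-$j$ cell of their score, and within a cell by the tie-breaking order. The \emph{state} $S_{v,j}(\x)$ consists of the first $g_v$ arms.
\end{defn}

States of level $0$ do not depend on $\x$ or $U$.

\subsection{Constructing the plan}

In each leaf $v$, place the players on $S_{v,0}$ by a fixed rule. Next, in each node $u$ of depth $\max(\kappa-1,0)$, give the occupied boosted arms to players of $u$ by a uniformly random injection. The players left without an arm take the vacated arms. This is the \emph{initial assignment}. The players who receive a boosted or vacated arm are the \emph{visitors}.

For $1\le j\le J$ there are two \emph{steps} with node $v$ and level $j$, each going from one set to another:
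\begin{itemize}
\item the \emph{merge} goes from $\bigcup_cS_{c,j}(\x)$, over the children $c$ of $v$, to $S_{v,j}(\x)$, and is \emph{used} if $j=\sigma_v(\x)$;
\item the \emph{refinement} goes from $S_{v,j-1}(\x)$ to $S_{v,j}(\x)$, and is \emph{used} if $\sigma_v(\x)<j\le\tau_v(\x)$.
\end{itemize}
Leaves have no merge. A step of depth $\ell$ and level $j$ has \emph{index} $j+L-\ell\in[1,\Lambda-1]$. Along the used steps containing a given arm, the index increases strictly, the level does not decrease, and the depth does not increase.

Each step has its own uniform order on $[K]^2$. If the step goes from $S$ to $S'$, match $S\setminus S'$ to $S'\setminus S$ greedily: scan the pairs in order, and keep a pair if both its ends are unmatched. A matched pair $a\to b$, labelled by its step, is a \emph{move}. The \emph{plan} of $\x$ is the set of moves of the used steps.

Performing the plan in order of index, from the initial assignment, attaches a player to each move. The \emph{predecessors} of $a\to b$ are the latest earlier move involving $a$ and the latest earlier move involving $b$, when they exist. They generate a partial order $\preceq$. Write $j(e)$ for the level of a move $e$.

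\begin{lem}\label{lem:cost}
Suppose the players perform exactly the moves in a downward closed subset $E$ of the plan of $\p$. Then they end on distinct arms, and the regret of the round is at most $8h/T+8\sum_{e\notin E}\Delta_{j(e)-2}$.
\end{lem}

\begin{proof}
Perform $E$ in order of index. When $a\to b$ is reached, all earlier moves involving $a$ or $b$ have been performed, and no later one. So $a$ carries the intended player and $b$ is free.

Consider a state of level $i\ge1$ in a used step. By \eqref{eq:slack}, its arms have mean above $p^*-4\Delta_{i-1}$, and the other arms of its node have mean below $p^*+4\Delta_{i-1}$. Hence the means at the two ends of a move of level $j$ differ by at most $8\Delta_{j-2}$. The full plan ends on a union of states of level $J$, whose regret is at most $8h\Delta_{J-1}$. Omitting a move $a\to b$ adds $p(b)-p(a)$.
\end{proof}

\subsection{Stability of the plan}

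Let $I$ be a cell of level $j-1$. Define $\Theta(I)$ as the union, over $1\le i\le j$, of the lines of level $i$ at distance at most $2\Delta_{i-1}$ from the level-$(i-1)$ cell containing $I$. Put $\Theta_j=\Theta(I_{j-1})$; these sets increase with $j$.

\begin{defn}
Let $e=(a\to b)$ be a move in the plan of $\x$, with node $v$ and level $j$. Its \emph{cell} $I$ is the level-$(j-1)$ cell of $x_v(g_v)$. Let $V_e(\x,\rho)$ be the set of $\y\in[0,1]^K$ such that $y(a')$ and $x(a')$ are on the same side of $\theta$ whenever $a'\in v^+$, $\theta\in\Theta(I)$ and $|x(a')-\theta|\ge\rho$. The move is \emph{$\rho$-certain at $\x$} if $\dist(x(a),\Theta(I))\ge\rho$ and the plan of every $\y\in V_e(\x,\rho)$ contains $e$, with the same cell and the same predecessors.
\end{defn}

This property gets stronger as $\rho$ grows. For the rest of the section we fix $\rho>0$ and consider the plan of $\p$. The set $V_e(\p,\rho)$ depends only on the step $\zeta$ of $e$, and we call it $V_\zeta$. Let $D_\zeta$ be the set of arms whose membership in some state of $\zeta$ varies over $V_\zeta$.

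The \emph{environment} of a round consists of the division of the arms, the boosted set and the tie-breaking orders. It does not include $U$, the injections or the orders on pairs.

Take a state $S_{w,i}$ with $i\ge1$, and let $\mathbf z$ be its scores at $\p$. Its \emph{landmarks} are those of the following numbers that exist: $z_w(g_w+2^q)$ and $z_w(g_w+1-2^q)$ for $q\ge0$, the number $p_w(g_w)$, and the endpoints of $H_w(\p)$ and $H_{w^+}(\p)$. A step is \emph{shaky} if one of its states has a landmark within distance $\rho$ of a line of that state's level. A shaky step \emph{marks} all arms of its node. A step also marks $a$ if, for one of its states $S_{w,i}$ with $a\in w$ and $i\ge1$, either $p(a)$ is within $\rho$ of a line of level $i$, or the membership of $a$ in $S_{w,i}(\y)$ varies over $\|\y-\p\|_\infty\le\rho$.

\begin{lem}\label{lem:mark}
Fix the environment and a step $\zeta$ of level $j$.
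\begin{enumerate}
\item The probability over $U$ that $\zeta$ marks a given arm is $\lesssim\beta^2\rho/\Delta_j$.
\item If $\zeta$ is used and not shaky, then for every $\y\in V_\zeta$ there is $\y'$ with $\|\y'-\p\|_\infty\le\rho$ at which the states of $\zeta$ are the same as at $\y$. In particular $\zeta$ marks all of $D_\zeta$.
\end{enumerate}
\end{lem}

\begin{proof}
A step has $O(\beta^2\log K)$ landmarks, none depending on $U$. This bounds the probability of being shaky. For a state $S_{w,i}$, the lower end $\theta$ of the cell of $z(a)$ is uniform in $(z(a)-\Delta_i,z(a)]$. Another arm $b$ is sorted before $a$ exactly when $\theta\le z(b)-\Delta_i\one\{b\text{ loses the tie-break to }a\}$. So $a$ is in the state exactly when $\theta$ exceeds the $g_w$-th largest of these right-hand sides. That number is a $1$-Lipschitz function of $\p$ for $\|\cdot\|_\infty$. Thus this state causes $a$ to be marked only if $\theta$ is within $\rho$ of that number or of an end of its range. This has probability at most $4\rho/\Delta_i$.

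For the second item, let $y'(a)$ be the point of $[p(a)-\rho,p(a)+\rho]$ nearest to $y(a)$. On the arms of the step, $\y$ and $\y'$ are on the same side of every line of $\Theta_j$. By \eqref{eq:slack}, and since $p_w(g_w)$ is a landmark, $y_w(g_w)$ and $y'_w(g_w)$ lie in $I_{i-1}$. So for both vectors the $g_w$-th score lies in $I_{i-1}+[0,2\Delta_{i-1}]$. The state is determined by comparing scores with the level-$i$ lines in the closure of this interval. Each of these is a comparison of a coordinate with a line of $\Theta_j$.
\end{proof}

The next lemma confines the moves of a step to a small set that is known before $U$ is drawn.

\begin{lem}\label{lem:weights}
Outside a negligible event for the environment, every step $\zeta$ has a function $\omega_\zeta\ge0$ on the arms of its node, depending only on $\p$ and the environment, with $\sum_a\omega_\zeta(a)\lesssim1$ and the following property. For every $U$ such that $\zeta$ is used and has $Z\ge1$ moves:
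\begin{enumerate}
\item $Z\lesssim\beta s_\ell$, where $\ell$ is the depth of $\zeta$;
\item $\omega_\zeta\ge1/Z$ at both ends of every move, and also on $D_\zeta$ if $\zeta$ is not shaky.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{One state.} Take $S=S_{w,i}(\p)$ and $g=g_w$. Rank the arms of $w$ by their scores at $\p$, and let $O$ be the top $g$. This set does not depend on $U$. The \emph{threshold cell}, which contains the $g$-th score, holds the ranks $(g-k,g+k']$ for some $k\ge1$ and $k'\ge0$. Put $\mu=\min(k,k')$, so that $|S\sd O|\le2\mu$. Given the environment, $S$ is determined by $(k,k')$. We take union bounds over these at most $K^2$ candidates, so our estimates hold for all $U$ at once.

For $2^q\le n<2^{q+1}$, call the arm of rank $g+n$ \emph{$r$-active} if it loses the tie-break to at most $r$ arms of rank in $(g,g+2^q]$. Call the arm of rank $g+1-n$ $r$-active if it wins the tie-break against at most $r$ arms of rank in $(g-2^q,g]$. Let $A(r)$ be the set of $r$-active arms; it does not depend on $U$. Outside a negligible event,
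\begin{equation}\label{eq:active}
|A(r)|\lesssim r\qquad\text{for all integers }r\ge1 .
\end{equation}
Indeed, list the ranks in $(g,g+2^{q+1})$ in tie-breaking order. At least half of them are at most $g+2^q$. So if the list has $4r+\Lambda$ entries or more, then outside a negligible event its first $4r+\Lambda$ entries include more than $r$ such ranks. Each $q$ thus contributes at most $4r+\Lambda$ active arms. The other side is symmetric.

We claim that
\begin{equation}\label{eq:confine}
S\sd O\subseteq A(\mu),\qquad S_{w,i}(\y)\sd O\subseteq A(2\mu)\quad\text{for }\y\in V_\zeta\text{ if $\zeta$ is not shaky}.
\end{equation}
By Lemma~\ref{lem:mark} we may assume $\|\y-\p\|_\infty\le\rho$. At $\y$, an arm ranked at or above a score landmark then lies in the landmark's cell or higher, and an arm ranked at or below it lies in that cell or lower. Hence the threshold cell is unchanged, and its new counts satisfy $k_\y\le2k$ and $k'_\y\le2k'$. Suppose the arm of rank $g+n$ belongs to $S_{w,i}(\y)$. Then it lies in the threshold cell, and so do all ranks in $(g,g+2^q]$. It therefore loses the tie-break to fewer than $k_\y$ of these arms, and to at most $2^q\le k'_\y$ of them. The case of a missing arm of $O$ is symmetric. The same argument at $\y=\p$ needs no margin and gives the first inclusion.

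\emph{Number of moves.} If $w$ has depth $\ell'\ge\kappa$, its $2d_w$ worst arms include at most $s_{\ell'}$ boosted arms on average. Outside a negligible event they include at most $s_{\ell'}+\Lambda$. For $\ell'<\kappa$ boosting has no effect. Let $\theta$ be a line of level $i$, put $G=\{a\in w:p(a)\ge\theta\}$, and suppose $||G|-g_w|\le r\le d_w$. The set of arms with score at least $\theta$ consists of $G$ and at most $s_{\ell'}+\Lambda$ further arms. It is a union of cells, and it is comparable by inclusion to both $S$ and $O$. Therefore
\begin{equation}\label{eq:near}
\mu,\ |S\sd G|,\ |O\sd G|\ \le\ r+2(s_{\ell'}+\Lambda).
\end{equation}
For a used step at an inner node $v$, take a line $\theta$ of level $\sigma_v$ that separates the endpoints of $H_v(\p)$. Then \eqref{eq:near} applies to the states of $v$ with $r=r_v$. By Lemma~\ref{lem:balance} it applies to the states of the children with $r=16s_{\ell+1}$. This proves item 1 for inner nodes. At a leaf, $Z\le\min(g_v,d_v)\le110\beta s_L$.

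\emph{Weights for refinements, and for merges with $B=1$.} There are two states $S,S'$, with independent tie-breaking orders; we use primes for the second. A candidate for $S$ is a uniform $k$-subset of its threshold cell, together with a fixed set. It can be drawn by choosing $\mu$ disjoint pairs and selecting one arm of each by a fair coin. Given $S'$, each pair contributes to $S\sd S'$ with probability at least $1/2$, independently. The same holds with the states exchanged. So outside a negligible event $\mu,\mu'\le\Lambda Z$ whenever $Z\ge1$, and then $|O\sd O'|\le6\Lambda Z$. By \eqref{eq:active} and \eqref{eq:confine} we may take
\[
\omega_\zeta=\frac{6\Lambda\,\one_{O\sd O'}}{\max(1,|O\sd O'|)}+\sum_{r\in\{1,2,4,\dots\},\ r\le2K}\frac2r\,\one_{A(2\Lambda r)\cup A'(2\Lambda r)} .
\]

\emph{Weights for merges with $B>1$.} Put $s=s_{\ell+1}\ge\Lambda$. The candidates for $S_{v,j}$ are independent of the division of $v$, so we may assume \eqref{eq:sampling} for all of them. With \eqref{eq:imbalance} this gives $||S_{v,j}\cap c|-g_c|\ge s$ for every child. Hence $Z\ge Bs/2$. If the step is used for some $U$, then \eqref{eq:near} gives $\mu_c\le20s$, $\mu_v\le14Bs$ and $|O_v\sd\bigcup_cO_c|\le34Bs$. We take $\omega_\zeta=2/(Bs)$ on
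\[
A_v(28Bs)\cup\bigcup_cA_c(40s)\cup\Big(O_v\sd\bigcup_cO_c\Big),
\]
and zero elsewhere. If the step is never used we take $\omega_\zeta=0$.
\end{proof}

Call an environment \emph{typical} if it avoids the negligible events of Lemmas~\ref{lem:balance} and~\ref{lem:weights}.

\begin{lem}\label{lem:greedy}
Let $F,F'$ be disjoint sets of $Z$ arms each, let $D\subseteq[K]$, and let $a\in(F\cup F')\setminus D$. Use one uniform order on $[K]^2$ to match greedily all pairs of sets that agree with $(F,F')$ outside $D$. The probability that $a$ does not have the same partner in all these matchings is $\lesssim|D|/Z$.
\end{lem}

\begin{proof}
Treat the left and right copies of an arm as different vertices. Run two scans whose inputs differ by one vertex. At all times their sets of unmatched vertices differ by a single \emph{extra} vertex. When the extra vertex is matched, its partner becomes the extra vertex of the other scan. Consequently, adding a left vertex can only delay the matching time of other left vertices and advance that of right vertices, and symmetrically.

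Suppose the extra vertex is on the left, with $n$ common unmatched left vertices. The next pair kept by either scan contains it with probability $1/(n+1)$. Each value of $n$ occurs at most once in this situation, and likewise on the right. So on average $O(\log K)$ vertices are ever extra, and only those can change partner.

By the monotonicity above, the matching time of $a$ always lies between its values for $(F\setminus D,F'\cup D)$ and $(F\cup D,F'\setminus D)$. These inputs differ by $2|D|$ vertices. Hence on average $O(|D|\log K)$ vertices have a varying partner. The arms of $F\setminus D$ play symmetric roles, as do those of $F'\setminus D$. This proves the claim if $|D|\le Z/2$, and otherwise it is trivial.
\end{proof}

Call a move $e$ \emph{$\rho$-doubtful} if some $e'\preceq e$ is not $\rho$-certain at $\p$.

\begin{prop}\label{prop:stable}
Fix a typical environment and the initial assignment. Let $\delta_j=R^{L+1}\beta^2\rho/\Delta_j$. Over $U$ and the orders on pairs:
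\begin{enumerate}
\item the expected number of $\rho$-doubtful moves of depth $\ell$ and level $j$ is $\lesssim\beta^{\ell+1}\delta_j$;
\item the expected number of $\rho$-doubtful moves of level $j$ belonging to any given player is $\lesssim\delta_j$.
\end{enumerate}
\end{prop}

\begin{proof}
Call a move of $\zeta$ \emph{fragile} if it is absent from the matching of $\zeta$ at some $\y\in V_\zeta$. Go through the used steps in order of index. At each step, first \emph{taint} the arms it marks. Then taint both ends of each of its moves that is fragile or has a tainted end. Taint is permanent.

Suppose the ends of a move $e$, with node $v$ and level $j$, are untainted after its step $\zeta$. We check that $e$ is $\rho$-certain. Let $\y\in V_\zeta$. Then $\y\in V_{\zeta'}$ for every earlier step $\zeta'$ containing an end of $e$, and none of these steps is shaky. Consider a merge among them or $\zeta$ itself, with node $w$ and level $i=\sigma_w(\p)$. The endpoints of $H_w(\p)$ lie in $I_{i-1}$ and are separated by a line of $\Theta_i$, with margin $\rho$ in both cases. So $H_w(\y)\subseteq I_{i-1}$. By Lemma~\ref{lem:balance}, the same line separates the endpoints of $H_{w'}(\y)$ for every inner node $w'$ in the subtree of $w$. Thus $\sigma_w(\y)=i$. Similarly $\tau_v(\y)\ge j$ and $y_v(g_v)\in I_{j-1}$. Hence the used steps containing an end of $e$, up to $\zeta$, are the same at $\y$ as at $\p$. In each of them that end is unmarked and its move, if it has one, is not fragile. So it takes part in the same moves at $\y$. Finally, the required distance from $\Theta_j$ holds because the ends are unmarked.

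The predecessors of $e$ also have untainted ends after their steps. By induction $e$ is not doubtful.

Now condition on $U$ and on the orders of the steps of smaller index. Let $W$ be the set of arms that are tainted once $\zeta$ has made its marks. Suppose $\zeta$ is not shaky, so that $D_\zeta\subseteq W$. The partner of an end $a\notin W$ is uniform among the $Z$ ends on the other side. By Lemmas~\ref{lem:weights} and~\ref{lem:greedy},
\begin{equation}\label{eq:spread}
\mathbb P(\text{the move of $a$ is fragile or has its other end in }W)\lesssim\sum_{b\in W}\omega_\zeta(b).
\end{equation}
Let $f(\ell,j)$ be the largest probability that a given arm is tainted by a step of depth at least $\ell$ and level at most $j$. It vanishes for $j=0$ and for $\ell=L+1$. The weights are fixed by the environment, so \eqref{eq:spread} and Lemma~\ref{lem:mark} give
\[
f(\ell,j)\le\Lambda^{C}\big(f(\ell+1,j)+f(\ell,j-1)+\beta^2\rho/\Delta_j\big).
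\]
Choose $C_1$ so that $R\ge4\Lambda^C$. Induction then yields $f(\ell,j)\le R^{L+1-\ell}\beta^2\rho/\Delta_j\le\delta_j$.

A step has at most $Z\sum_a\omega_\zeta(a)\one\{a\text{ is tainted after }\zeta\}$ doubtful moves. Since $Z\lesssim\beta s_\ell$, summing over the $N_\ell$ nodes proves item 1.

For item 2, let $W^*$ be the set of arms marked by a used step of level at most $j$. It is determined by $U$, and contains a given arm with probability at most $\delta_j$. Suppose the player has a doubtful move of level $j$. Then either her initial arm is in $W^*$, or she has a first move of level at most $j$ that is fragile or ends in $W\cup W^*$. In the second case this move starts outside $W\cup W^*$. Her current arm is determined by the conditioning in \eqref{eq:spread}, and that bound holds equally with $W\cup W^*$ in place of $W$. Only $O(\Lambda^2)$ steps have a node containing her initial arm, and all her moves belong to these steps. A union bound proves item 2, as she has at most $\Lambda$ moves.
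\end{proof}

Call a visitor \emph{mobile} if, for some value of $U$, her initial arm lies in $w\setminus S_{w,i}(\p)$ for some $i$ and some $w$ of depth greater than $\kappa$. Mobility depends only on $\p$, the environment and the initial assignment. A visitor with a move of depth greater than $\kappa$ is mobile.

\begin{lem}\label{lem:visitors}
The expected number of mobile visitors, counted only in typical environments, is $\lesssim\beta^\kappa$.
\end{lem}

\begin{proof}
Fix a state $S_{w,i}$ of depth greater than $\kappa$. Call the $g_w$ arms of $w$ with the best means good. Let $n$ be the number of boosted arms of $w$ that are not good, so $\mathbb En=\varphi d_w$. A good boosted arm lies in a higher cell than every arm that is neither good nor boosted. Its rank by score is therefore at most $g_w+n$. If it is missing from the state, then $1\le k'\le n$, so it has rank in $(g_w,g_w+n]$ or lies in $A(n)$. Thus $\lesssim n$ boosted arms are missing for some $U$. Summing over states gives $\lesssim\varphi d$ mobile visitors on boosted arms.

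Any arm missing from a state of $w$ lies outside $O$ or in $A(d_w)$. So in a node $u$ of depth $\max(\kappa-1,0)$, only $\lesssim\min(g_u,d_u)$ initially occupied arms are ever missing. Given the environment, each unboosted one is vacated with probability at most $1/g_u$ times the number of boosted arms of $u$. This quantity has mean at most $2\varphi K/m$. These arms contribute $\lesssim\varphi hK/m\le2\varphi d$, and $\varphi d\le\beta^\kappa$.
\end{proof}

\section{The accurate feedback scenario}\label{sec:accurate}

Suppose that in round $t$ each player $X$ holds a nonempty set $\mathcal B_t^X\subseteq[0,1]^K$ of plausible instances. Put
\[
M_\ell=\frac{md}{\beta^\ell N_{\ell-1}}\ge1,\qquad\rho_\ell=\rho_\ell(t)=\Lambda^4\sqrt{M_\ell/t}.
\]
These numbers decrease with $\ell$. A move $e$ of depth $\ell$ has \emph{radius} $\rho(e)=\rho_{\min(\ell,\kappa)}$ if its player is a visitor, and $\rho(e)=\rho_\ell$ otherwise. We say that $e$ is \emph{$\lambda$-cleared at $\x$} if, for all $e'\preceq e''\preceq e$, the move $e'$ is $\lambda\rho(e'')$-certain at $\x$. Write $\iota(e)$ for the index of $e$. Player $X$ acts as follows.
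\begin{enumerate}
\item She \emph{accepts} a move $e$ if, for every $\x\in\mathcal B_t^X$, it is one of her moves in the plan of $\x$ and is $\iota(e)$-cleared at $\x$.
\item She pulls the destination of her last accepted move, or her initial arm if she accepts none.
\end{enumerate}

\begin{defn}
Round $t$ is \emph{accurate} if $\p\in\mathcal B_t^X$ for all $X$, and if for every depth $\ell$, every node $w$ of that depth and every player $X$ of $w^+$,
\begin{equation}\label{eq:accurate}
|x(a)-p(a)|\le\max\big(\rho_\ell,\ \dist(p(a),\Theta_{\tau_w(\p)})/\Lambda\big)\qquad\text{for all }\x\in\mathcal B_t^X,\ a\in w^+ .
\end{equation}
\end{defn}

\begin{lem}\label{lem:safe}
In an accurate round, the accepted moves form a downward closed subset of the plan of $\p$. This subset contains every move that is $\Lambda$-cleared at $\p$.
\end{lem}

\begin{proof}
Let $e$ be $(\lambda+1)$-cleared at $\p$, where $\lambda=\iota(e)\le\Lambda-1$. We show that its player $X$ accepts it. Write $\rho(e)=\rho_\ell$, and let $w$ be the node of depth $\ell$ at or above the node of $e$. Then $X$ is a player of $w^+$, by the construction of the initial assignment, and $j(e)\le\tau_w(\p)$. So \eqref{eq:accurate} covers all arms and lines in the definition of $V_{e'}$, for every $e'\preceq e$.

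Fix $\x\in\mathcal B_t^X$ and $e'\preceq e$. Let $\rho\ge\rho_\ell$ be the largest radius of a move $e''$ with $e'\preceq e''\preceq e$. For such an arm $a$ and line $\theta$, if $|p(a)-\theta|\ge(\lambda+1)\rho$ then $|x(a)-p(a)|\le|p(a)-\theta|/(\lambda+1)$. So $x(a)$ is on the same side of $\theta$, at distance at least $\lambda\rho$. Hence $\x\in V_{e'}(\p,(\lambda+1)\rho)$, and the plan of $\x$ contains $e'$ with the same cell and predecessors. Moreover $V_{e'}(\x,\lambda\rho)\subseteq V_{e'}(\p,(\lambda+1)\rho)$, so $e'$ is $\lambda\rho$-certain at $\x$. Predecessors determine the players of the moves, hence their radii. Therefore $e$ belongs to $X$ and is $\lambda$-cleared at $\x$, and $X$ accepts it.

Conversely, an accepted move $e$ is in the plan of $\p$ and is $\iota(e)$-cleared there. Every $e'\prec e$ is then $(\iota(e')+1)$-cleared at $\p$, and so is accepted.
\end{proof}

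\begin{thm}\label{thm:round}
There is no collision in an accurate round. The regret of round $t$, multiplied by the indicator that the round is accurate and its environment is typical, has expectation at most $\Lambda^{C/\eta}h^{1/4+\eta}\sqrt{md/t}$.
\end{thm}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:cost} and~\ref{lem:safe}. Call a move $e$ \emph{blocking} if it is $\Lambda\rho(e)$-doubtful. This depends only on $\p$ and the shared randomness. By Lemma~\ref{lem:safe}, every move that is not accepted is $\succeq$ a blocking move.

A move is a predecessor of at most two moves, both of larger index. So at most $2^{L+i-j+1}$ moves of level $i\ge j$ are $\succeq$ a given move of level $j$. As $R\ge4$, a blocking move of level $j$ accounts for $O(2^LR^2\Delta_j)$ in the bound of Lemma~\ref{lem:cost}.

Apply item 1 of Proposition~\ref{prop:stable} with $\rho=\Lambda\rho_\ell$ at each depth $\ell$. This covers all moves except those of visitors at depth greater than $\kappa$. For these, apply item 2 with $\rho=\Lambda\rho_\kappa$ to each mobile visitor, and then Lemma~\ref{lem:visitors}. The expected number of blocking moves of level $j$ is thus
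\[
\lesssim\frac{R^{L+1}\beta^3}{\Delta_j}\max_\ell\beta^\ell\rho_\ell .
\]
Since $\beta^\ell/N_{\ell-1}\le\beta^{\ell_0+1}\le\beta^2\sqrt{h\Lambda}$, we have $\beta^\ell\rho_\ell\lesssim\beta h^{1/4}\sqrt{md/t}$. Summing over $j\le J$, the expectation in the statement is
\[
\lesssim h/T+2^LR^{L+3}\beta^4h^{1/4}\sqrt{md/t}.
\]
We conclude with $\beta^4\le256h^\eta$ and $L\le4/\eta$.
\end{proof}

\section{The bandit scenario}\label{sec:bandit}

Let $n_t^X(a)$ count the pulls of $a$ by $X$ before round $t$, and let $q_t^X(a)$ be their average reward. We run the strategy of Section~\ref{sec:accurate} with
\[
\mathcal B_t^X=\Big\{\x\in[0,1]^K:\ |x(a)-q_t^X(a)|\le\sqrt{\Lambda/n_t^X(a)}\ \text{ whenever }n_t^X(a)\ge1\Big\}.
\]
By Hoeffding's inequality, outside a negligible event $\p$ belongs to all these sets. The next lemma says that a visitor stays on a boosted arm until its mean is known well enough.

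\begin{lem}\label{lem:explore}
Condition on $U$ and on the division of the arms. Let $w$ have depth $\ell$, let $X$ be a player and $a$ an arm of $w^+$, and put $\gamma=\dist(p(a),\Theta_{\tau_w(\p)})$. For each round $t$ of type $\ell$ there is an event $E_t$, determined by the fresh randomness of that round, such that:
\begin{enumerate}
\item $\mathbb P(E_t)\ge1/(14\Lambda M_\ell)$;
\item on $E_t$, if $\p\in\mathcal B_t^X$ and $\rho_\ell(t)>\gamma$, then $X$ pulls $a$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the states $S_{v,i}$ of the steps used at $\p$ for which $a\in v$ and $v$ has depth $\ell'\ge\ell$. There are at most $\Lambda$ of them. For $i\ge1$, let $k+d_v$ be the number of arms of $v$ with mean below $\sup I_{i-1}$. For $i=0$, put $k=g_v$ and consider all arms of $v$. In both cases $k\ge s_{\ell'}$, using \eqref{eq:slack} in the first. Let $E_t$ be the event that
\begin{itemize}
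\item $a$ is boosted;
\item for each of these states, fewer than $k$ of its $k+d_v$ arms are boosted, not counting $a$;
\item the initial assignment gives $a$ to $X$.
\end{itemize}
By Markov's inequality, the second condition fails for a given state with probability at most $\varphi(1+d_v/s_{\ell'})\le3\varphi d/\beta^\ell=1/(2\Lambda)$. The first two conditions are independent, and they put $a$ in the level-$0$ state of its leaf. The third then has probability $1/g_{w^+}$. So $\mathbb P(E_t)\ge\varphi/(2g_{w^+})$, which proves item 1.

Assume the hypotheses of item 2, and suppose that $X$ does not pull $a$. She has then accepted a move. As she is a visitor, her first move $a\to b$ is $\rho_\ell(t)$-certain at $\p$. If its level is $i$, this gives $\dist(p(a),\Theta_i)\ge\rho_\ell(t)>\gamma$. Hence $i<\tau_w(\p)$, and so the move has depth at least $\ell$. Thus $a$ is missing from one of the states $S_{v,i}$ considered above.

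On $E_t$, at most $g_v$ arms of $v$ have score at least $\sup I_{i-1}$, and they all belong to $S_{v,i}$. Since $a$ is boosted and missing, $p(a)<\theta$, where $\theta=\inf I_{i-1}-\Delta_{i-1}\in\Theta_i$. All lines of $\Theta_{\tau_w(\p)}\setminus\Theta_i$ are at least $\inf I_{i-1}-2\Delta_i\ge\theta$. Therefore $\dist(p(a),\Theta_i)=\gamma$, a contradiction.
\end{proof}

\begin{prop}\label{prop:accurate}
Outside a negligible event, every round is accurate.
\end{prop}

\begin{proof}
Fix $w,X,a,\gamma$ as in Lemma~\ref{lem:explore}, and a round $t$. Let $t'\le t$ be the first round with $\rho_\ell(t')\le\gamma$, or $t'=t$ if there is none. It suffices to show that $|x(a)-p(a)|\le\rho_\ell(t')/\Lambda=\Lambda^3\sqrt{M_\ell/t'}$ for all $\x\in\mathcal B_t^X$. This is trivial if $t'\le\Lambda^6M_\ell$.

Otherwise, at least $t'/(2\Lambda)$ rounds of type $\ell$ precede $t'$. In each of them $\rho_\ell>\gamma$, and their events from Lemma~\ref{lem:explore} are independent. By Chernoff's bound, outside a negligible event $n_t^X(a)\ge t'/(56\Lambda^2M_\ell)$. Then $|x(a)-p(a)|\le2\sqrt{56\Lambda^3M_\ell/t'}$, which is small enough. A union bound over $w,X,a,t$ finishes the proof.
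\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-(KT)^{-2}$, all rounds are accurate and all environments are typical. On this event there is no collision. Its complement contributes at most $1$ to the expected regret. Summing the bound of Theorem~\ref{thm:round} over $t\le T$ gives the result.
\end{proof}

\section{A lower bound}\label{sec:lower}

The idea is that, on hard instances, avoiding collisions forces each arm to be reserved for essentially one player.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Give the players independent copies of the rewards. This preserves the law of each player's trajectory, and the joint law up to the first collision. So it preserves the expected regret and the collision probability. Given the shared and private randomness $\xi$ and the instance, the players are now independent.

Let $\Delta=\sqrt{c_0K\log T/(hT)}\le1/4$, with $c_0$ small. For $Q\subseteq[K]$, put $\p^Q=\frac12+\Delta\one_Q$ if $m\le d$, and $\p^Q=\frac12-\Delta\one_Q$ otherwise. Draw $Q$ uniformly with $|Q|=h$. The set $G$ of optimal arms is then a uniform $m$-set. The regret of a round is $\Delta$ times the number of players outside $G$.

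Fix a round $t$ and condition on $\xi$. Let $\pi_X(b)$ be the probability, given $b\in G$, that $X$ pulls $b$ and round $t$ has no collision. The \emph{leader} of $b$ is a player maximizing $\pi_X(b)$. Call $b$ \emph{contested} if the other players have total mass at least $1/100$.

\emph{Contested arms cause collisions.} Let $b$ be contested. Sort the players by $\pi_X(b)$ and deal them alternately into two teams; each team has mass at least $1/200$. Let $Q,Q'$ be independent, each conditioned on $b$ being optimal. Run the first team on $\p^Q$ and the second on $\p^{Q'}$. With probability at least $8\alpha$, where $\alpha=1/320000$, both teams have a member on $b$ in round $t$.

Let $X$ be the first such member of the first team. Given $Q$ and that team's trajectories, each arm outside $Q$ lies in $Q'$ with probability at most $2h/K$. So, except with probability $\alpha$, the number $n$ of pulls of $Q'\setminus Q$ by $X$ is at most $n_0=2hT/(\alpha K)$.

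For any fixed player of this team, let $\mathcal L$ be the likelihood ratio of her trajectory under $\p^{Q\cup Q'}$ against $\p^Q$. We have $\frac12(1+2\Delta)^{-12}+\frac12(1-2\Delta)^{-12}\le e^{C'\Delta^2}$ for an absolute $C'$. Hence $\mathbb E[\mathcal L^{-12}e^{-C'\Delta^2n}]\le1$, and for small $c_0$,
\[
\mathbb P(n\le n_0,\ \mathcal L<T^{-1/4})\le T^{-3}e^{C'\Delta^2n_0}\le T^{-2}.
\]
Take a union bound over the players and treat the second team alike. With probability at least $8\alpha-2(\alpha+1/T)\ge4\alpha$, each team has a member on $b$ whose ratio is at least $T^{-1/4}$.

Now keep each trajectory independently with probability $\min(1,\mathcal L)$, and otherwise redraw it as in a maximal coupling. This produces a run on $\p^{Q\cup Q'}$, which has a collision with probability at least $4\alpha T^{-1/2}$.

Averaged over $\xi$, the collision probability of every instance is at most $1/T$. So each arm is contested with probability $O(T^{-1/2})$. If $m>d$, the conditioning on $Q,Q'$ has probability at least $1/4$. Comparing with unconditioned $Q,Q'$ then shows that even the existence of a contested arm has probability $O(T^{-1/2})$. If $m\le d$, we have $K\le2d$ and use Markov's inequality. In both cases, with probability at least $1/2$ over $\xi$, at most $d/4$ arms are contested.

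\emph{Uncontested arms cause regret.} Fix such a $\xi$ and put $k=\max(1,\lfloor K/(2m)\rfloor)$. Form as many disjoint blocks as possible, each consisting of $k+1$ uncontested arms with a common leader. The blocks cover at least $K-d/4-mk\ge d/4$ arms. Given that an arm of a block $F$ is optimal, another one is too with probability at least $1-(1-\frac{m-1}{K-1})^k\ge1-e^{-1/8}\ge1/9$. Hence
\[
\mathbb E(|F\cap G|-1)_+\ge\frac{|F|m}{18K}.
\]
The leader occupies at most one arm of $F$. Counting only outcomes without collision, the other players occupy at most $|F|m/(100K)$ arms of $F\cap G$ on average. Summed over blocks, the difference of these two bounds is at least $dm/(100K)\ge h/200$.

Without a collision, the number of players outside $G$ equals the number of unoccupied arms of $G$. Outcomes with a collision remove at most $m/T$ from our count on average. So the expected regret of round $t$ is at least $\Delta(h/400-m/T)\ge\Delta h/800$. Summing over $t$ and using $hK\ge md$ proves the theorem.
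\end{proof}

\end{document}
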